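\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\opt}{\mathrm{opt}_{\bs\mu}}
\newcommand{\stmt}[1]{\medskip\noindent\emph{\textbf{#1:}}}
\newcommand{\pf}{\medskip\noindent\emph{Proof:} }
\allowdisplaybreaks

\title{Optimal Finite-Time Regret for Combinatorial Bandits\\ with Heavy Tails and Filtered Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grant, Leslie, Glazebrook and Szechtman proved a logarithmic regret bound for Combinatorial Multi-Armed Bandit (CMAB) problems with heavy-tailed outcomes and filtered semibandit feedback. We give an algorithm with a sharper bound, which needs neither a monotone reward function nor knowledge of the horizon $n$. Suppose that there are $k$ independent arms with bounded moments of order $1+\epsilon$, that at most $m$ are played at once, and that the reward is Lipschitz in the $\ell_s$ norm. Let $q=1+1/\epsilon$ and $\alpha=(q/s-1)_+$. Apart from a cost that does not grow with $n$, the regret at gap $\Delta\ge(km^\alpha/n)^{1/q}$ is at most of order
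\[
\frac{k}{\Delta^{1/\epsilon}}\Big(m^{\alpha}+m^{(\alpha-1)_+}\ln\frac{n\Delta^q}{km^\alpha}\Big).
\]
We prove a lower bound that matches both terms, up to a factor depending only on $\epsilon$. The same algorithm attains the gap-free minimax rate with no logarithmic factor. For additive rewards the coefficient of $\ln n$ in the original theorem is reduced by a factor of order $m^2\Delta_{max}/\Delta_{min}$, and in the motivating search problem the dependence on the smallest detection probability disappears.
\end{abstract}

\section{Introduction}

This paper determines how the regret of a Combinatorial Multi-Armed Bandit (CMAB) problem with heavy tails depends on the number of arms, the size of a combination, the reward gap and the horizon. We work in the model of \citet{Grant2017}. In each round an agent plays a combination of some of $k$ arms. Each arm played generates an outcome, and the agent sees a randomly filtered version of it, where the filter may depend on the whole combination. The leading example is a searcher who detects only some of the objects in the cells she visits.

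The main theorem of \citet{Grant2017} assumes a monotone reward function with modulus of continuity $f$ in the maximum norm, and a mean estimator with concentration parameters $\epsilon,c,v$. It states that their Robust-F-CUCB algorithm has regret at most
\begin{equation}\label{old}
\Bigg(3cv^{1/\epsilon}\bigg(\frac{2}{f^{-1}(\Delta_{min})}\bigg)^{\frac{1+\epsilon}{\epsilon}}\ln n+\frac{\pi^2}{3}+1\Bigg)k\Delta_{max},
\end{equation}
where $\Delta_{min}$ and $\Delta_{max}$ are the smallest and largest positive gaps.

Our Theorem 1 improves this in four ways. It drops monotonicity. It replaces $\ln n$ by the logarithm of the ratio of $n$ to the time needed to resolve the gap, which yields gap-free bounds without logarithms. It allows smoothness in any $\ell_s$ norm and uses the independence of the arms to reduce the dependence on the combination size $m$. Finally, it weights each observation by the strength of its filter, so that weak filters cost nothing extra. Theorem 4 shows that, for Lipschitz rewards, the resulting rate is optimal jointly in $k$, $m$, the gap and the horizon.

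Since 2017, \citet{Grant2020} have sharpened (\ref{old}) for filtered Poisson outcomes; we compare with their bound in Section \ref{poisson}. The other closest results concern unfiltered, light-tailed outcomes. For monotone rewards that are Lipschitz in $\ell_1$, the CUCB algorithm of \citet{Chen2013} has regret $\mathcal O(km\ln n/\Delta_{min})$ and $\mathcal O(\sqrt{kmn\ln n})$ \citep{Kveton2015,Wang2017}. \citet{Combes2015} showed that independence between arms helps. With it, the factor $m$ in the coefficient of $\ln n$ was reduced to $\ln^2m$ by \citet{Degenne2016} and to $\ln m$ by \citet{Liu2022}. For additive rewards, Gaussian outcomes and a known horizon, \citet{Wagenmaker2021} removed this factor by experimental design. In the worst case over families of combinations, the main terms of their bound are of order
\begin{equation}\label{wkj}
\frac{k}{\Delta_{min}}\Big(m\ln k\cdot\ln^2\frac{4\Delta_{max}}{\Delta_{min}}+\ln n\Big).
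\end{equation}
The gap-free rate $\sqrt{kmn}$ is known for bounded additive rewards \citep{Audibert2014}, and \citet{Ye2025} come within a factor $\ln m$ of it with an index policy. For heavy tails with $m=1$, the gap-dependent and gap-free rates are due to \citet{Bubeck2013} and \citet{Wei2021}. We know of no earlier result giving the optimal dependence on $m$ under heavy tails.

Our bound is an improvement even for light tails. With $\epsilon=1$ and $s=1$ it replaces (\ref{wkj}) by
\[
\frac{k}{\Delta_{min}}\Big(m+\ln_+\frac{n\Delta_{min}^2}{km}\Big),\qquad \ln_+x=\max(\ln x,0).
\]
This holds for nonlinear, nonmonotone rewards and an unknown horizon, and requires only second moments. Our results concern regret and not computation, since the algorithm enumerates the combinations.

Section \ref{motivation} recalls the search problem and Section \ref{framework} sets out the model. Section \ref{algorithm} gives the algorithm, its regret bound, the lower bound and the application to search. A discussion follows, and the longer proofs are in the appendices.

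\section{Motivating Example - Search with Imperfect Detection}\label{motivation}

\subsection{The Search Problem}

A region is divided into $k$ cells. In each round a random number of objects, with unknown mean $\mu_i$, appears in cell $i$. The searcher picks a set $S$ of cells and finds each object in cell $i\in S$ independently with a known probability $\gamma_{i,S}$. She wishes to maximise the expected number of objects found, which is $\sum_{i\in S}\gamma_{i,S}\mu_i$ per round. \citet{Grant2017} take the counts to be Poisson. We also allow counts with infinite variance.

\subsection{Link to Weighted Smoothness}

If $\gamma_{i,S}$ is small, playing $S$ reveals little about $\mu_i$. For this reason the earlier bounds diverge as the smallest detection probability tends to zero. However, $\mu_i$ then also has little effect on the value of $S$. One number measures both the information gained about an arm and the sensitivity of the reward to it, and our assumptions record this. \citet{Wang2017} used triggering probabilities in the same way.

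\section{Framework}\label{framework}

There are $k$ arms and a finite family $\cS$ of nonempty combinations of arms. Arm $i$ has an unknown outcome distribution with mean $\mu_i$. The vector $\bs\mu$ lies in a known product $\Theta$ of closed intervals, which may be unbounded. In round $t$ the agent plays $S_t\in\cS$ and sees a filtered observation $Y_{i,t}$ for each $i\in S_t$. Given $S_t$ and the past, these observations are independent, and the law of $Y_{i,t}$ depends only on $i$ and $S_t$. The expected reward is $r_{\bs\mu}(S_t)$, and $r_{\bs\lambda}(S)$ is known as a function of $\bs\lambda\in\Theta$ and $S$.

We are given weights $w_{i,S}\in(0,1]$ for $i\in S$, and we set $w_{i,S}=0$ for $i\notin S$. The \emph{exposure} of arm $i$ in a list of plays is the sum of its weights over the list. Let $m\ge1$ be an upper bound on $\sum_iw_{i,S}$ for all $S$. With unit weights, exposure is the number of observations and $m$ bounds the size of a combination. Fix $\epsilon\in(0,1]$, let $q=(1+\epsilon)/\epsilon$, and fix $s\in[1,q]$. Define
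\[
\|\bs x\|_S=\Big(\sum_{i\in S}w_{i,S}|x_i|^s\Big)^{1/s},\qquad \alpha=\frac qs-1,\qquad \kappa=m^{\min(\alpha,1)}.
\]

\stmt{Assumption 1 - Smoothness} There is an increasing bijection $f$ of $[0,\infty)$ such that
$|r_{\bs\lambda}(S)-r_{\bs\lambda'}(S)|\le f(\|\bs\lambda-\bs\lambda'\|_S)$ for all $S\in\cS$ and $\bs\lambda,\bs\lambda'\in\Theta$.

\stmt{Assumption 2 - Concentration} There is a known $a>0$ with the following property. For each arm $i$ and each fixed list of plays in which $i$ has exposure $N>0$, the agent has an estimator $\hat\mu_i$, based on the resulting observations of arm $i$, such that
\[
\Prob\big(|\hat\mu_i-\mu_i|>(az/N)^{1/q}\big)\le2e^{-z}\qquad\text{for all }z>0.
\]

We always project $\hat\mu_i$ onto the $i$th interval of $\Theta$, which cannot increase its error.

The maximum norm is at most the $\ell_q$ norm. So the smoothness and concentration assumptions behind (\ref{old}) imply ours, with unit weights, $s=q$, the same $f$ and $a=cv^{1/\epsilon}$. For the same reason, with unit weights the case $s=q$ covers every $\ell_s$ norm with $s>q$. Additive rewards satisfy Assumption 1 with $s=1$ and $f(\Lambda)=\Lambda$.

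\section{Robust-F-Plan}\label{algorithm}

We first fix notation, then state the algorithm and its general guarantee. We then specialise to bounded moments, where we prove optimality, and to Poisson search.

\subsection{Regret Notation}

Let $\opt=\max_Sr_{\bs\mu}(S)$ and $\Delta_S=\opt-r_{\bs\mu}(S)$. The regret is $Reg_{n,\bs\mu}=\E\sum_{t=1}^n\Delta_{S_t}$. We assume that some gap is positive. Let $\Delta^i_{min}$ be the smallest positive gap of a combination containing $i$, or $\infty$ if there is none. For $\cB\subseteq\cS$, let $T_{\cB}(n)$ be the number of the first $n$ rounds in which a member of $\cB$ is played, and let $k_{\cB}$ be the number of arms that occur in members of $\cB$. For $x>0$ define
\[
h(x)=am^\alpha\bigg(\frac{2}{f^{-1}(x/4)}\bigg)^q,\qquad
\ell_n(x)=h(x)\bigg(1+\frac1\kappa\ln_+\frac{n}{kh(x)}\bigg).
\]
We write $C$ for absolute constants, and $c_\epsilon,C_\epsilon$ for positive constants depending only on $\epsilon$. Their values may change between occurrences.

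\subsection{Algorithm Statement and Regret Bound}

The algorithm eliminates combinations in stages. Its confidence levels depend on the accuracy sought, as in \citet{Audibert2009} and \citet{Auer2010}, and it explores by experimental design, as in \citet{Wagenmaker2021}. It does not try to estimate all combinations accurately at once, since that would require a union bound over $\cS$. A design is used only to protect one optimal combination from elimination. Overestimated combinations are corrected as they are played.

\paragraph{Plans.} A \emph{plan} is a finite list $P$ of combinations. If $N_i$ is the exposure of arm $i$ in $P$, let
\[
g_P(S)=\sum_{i\in S}w_{i,S}/N_i\in(0,\infty].
\]
The \emph{planning rule} with precision $H\ge1$ builds a plan for a set $\cA\subseteq\cS$ of \emph{active} combinations. The set may shrink while the plan is built. Starting from the empty list, the rule stops as soon as $g_P(S)\le1/H$ for all $S\in\cA$. Until then it appends entries as follows.
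\begin{itemize}
\item[(P1)] If $w_{i,S}>N_i$ for some arm $i$ and some $S\in\cA$, take such an arm and append a member of $\cA$ with the largest weight on it.
\item[(P2)] Otherwise append a member of $\cA$ that maximises $g_P$.
\end{itemize}
Rule (P2) is the greedy design rule of \citet{Wynn1970}.

\paragraph{Stages.} A stage has a \emph{level} $j\in\mathbb Z$ and a \emph{multiplicity} $R$, which is a positive integer with $R2^j\ge1$. Put
\[
H_j=\max(1,2^j),\qquad \eta_j=(32am^\alpha2^{-j})^{1/q}.
\]
Let $U(S;\bs x)$ and $L(S;\bs x)$ be the supremum and infimum of $r_{\bs\lambda}(S)$ over the $\bs\lambda\in\Theta$ with $\|\bs\lambda-\bs x\|_S\le\eta_j$. A stage updates a \emph{state} $(\cA,P,\theta,S^\circ)$, which consists of an active set, a plan, a threshold and a fallback combination.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} A stage of level $j$ and multiplicity $R$
\smallskip\hrule\smallskip
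\noindent\textbf{Input:} A state $(\cA,P,\theta,S^\circ)$ with $g_P\le1/H_j$ on $\cA$.
\begin{enumerate}
\item \textbf{Replay.} Play the list $P$ a total of $\lceil R2^j/H_j\rceil$ times. Let $b_i$ be the resulting exposure of arm $i$. For each arm with $b_i>0$, these observations form \emph{block} $0$, and $\hat\mu_i$ is computed from them.
\item \textbf{Exploit.} In each of $kH_j$ rounds, prune $\cA$ and then play a maximiser of $U(\cdot\,;\hat{\bs\mu})$ in $\cA$. If $\cA$ is empty, play $S^\circ$.
\item \textbf{Verify.} Choose a round of Step 2 uniformly at random, and let $\hat S$ be the combination played in it. Play $\hat S$ a further $\lceil|\hat S|R2^j\rceil$ times and compute estimates $\tilde{\bs\mu}$ from these plays alone. If $L(\hat S;\tilde{\bs\mu})>\theta$, set $\theta\leftarrow L(\hat S;\tilde{\bs\mu})$ and $S^\circ\leftarrow\hat S$.
\item \textbf{Plan.} Build a new plan $P$ by the planning rule with precision $H_{j+1}$. Prune $\cA$ before each test of the stopping condition, and play each entry when it is appended.
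\end{enumerate}
\textbf{Pruning} deletes from $\cA$ every $S$ with $U(S;\hat{\bs\mu})<\theta$.

\smallskip\noindent
\textbf{Updating.} If $b_i>0$, the observations of arm $i$ in Steps 2 and 4 are cut into consecutive blocks $l=1,2,\dots$. Block $l$ closes when its own exposure reaches or exceeds $2^lb_i$. Then $\hat\mu_i$ is replaced by the estimate from that block alone. Observations in a block that has not closed are never used.

\smallskip\noindent
\textbf{Output:} The final state.
\smallskip\hrule\medskip

\paragraph{Schedule.} As time passes, earlier eliminations must be repeated with greater confidence. For an integer $d\ge1$, let $p(d)$ be the largest power of two dividing $d$, and let $p(0)=0$. For $j\le d$ put
\[
R(d,j)=1+\lfloor(d-j)/\kappa\rfloor .
\]
A similar use of $p(d)$ to schedule restarts appears in \citet{Hazan2009}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2:} Robust-F-Plan
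\smallskip\hrule\smallskip
\noindent\textbf{Initialisation Phase:} Compute a plan $P_0$ of precision $1$ for $\cS$. Play it twice and store the observations.

\smallskip\noindent
\textbf{Loop Phase:} For each epoch $d=0,1,2,\dots$:
\begin{itemize}
\item If $p(d)<\kappa$, run a stage of level $d$ only. Otherwise run, in increasing order, the levels $j\in[d-2p(d),d]$ with $R(d,j)2^j\ge1$. Level $j$ has multiplicity $R(d,j)$.
\item If the first stage of the epoch has level at most $0$, it is a \emph{root}. Its input is $(\cS,P_0,-\infty,S^\circ)$ with $S^\circ$ arbitrary. Its Step 1 makes no plays and uses the stored observations instead.
\item The input of any other stage, of level $j$, is the output of its \emph{parent}, the most recent stage of level $j-1$.
\end{itemize}
\hrule\medskip

Lemmas 6 and 7 in the appendix show that the algorithm is well defined. It uses neither $f$, $n$ nor the gaps.

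\stmt{Theorem 1} Under Assumptions 1 and 2, for every $n\ge1$, Robust-F-Plan satisfies
\begin{equation}\label{main}
Reg_{n,\bs\mu}\le Ck\bigg(\Delta_{max}+\Delta_{min}\ell_n(\Delta_{min})+\int_{\Delta_{min}}^{\Delta_{max}}\ell_n(x)\,dx\bigg).
\end{equation}
More precisely, for every $x>0$ and every family $\cB$ of combinations with gap at least $x$,
\begin{align}
\E T_{\cB}(n)&\le Ck\big(1+\ell_n(x)\big),\label{count}\\
\E T_{\cB}(n)&\le Ck_{\cB}\,\ell_n(x)+Ck\big(1+h(x)\big)\big(\ln\ln(n+16)\big)^2.\label{countB}
\end{align}

\pf See Appendix \ref{appA}.

\medskip
Under the hypotheses of (\ref{old}) we have $\alpha=0$ and $\kappa=1$. Since $\ell_n$ is nonincreasing, (\ref{main}) is then at most
\[
Ck\Delta_{max}\Big(1+h+h\ln_+\frac n{kh}\Big),\qquad h=cv^{1/\epsilon}\bigg(\frac{2}{f^{-1}(\Delta_{min}/4)}\bigg)^{\frac{1+\epsilon}\epsilon},
\]
whether or not the reward is monotone. The factor $4$ inside $f^{-1}$ costs only a constant when $f$ is convex or a fixed power. The integral form of (\ref{main}) follows \citet{Chen2013}.

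For Lipschitz rewards we may rescale so that $f(\Lambda)=\Lambda$. Define
\begin{equation}\label{Phi}
\Delta_n=\Big(\frac{kam^\alpha}{n}\Big)^{1/q},\qquad
\Phi_n(\Delta)=\frac{ka}{\Delta^{1/\epsilon}}\bigg(m^\alpha+m^{(\alpha-1)_+}\ln_+\frac{n\Delta^q}{kam^\alpha}\bigg).
\end{equation}

\stmt{Corollary 2} Let Assumptions 1 and 2 hold with $f(\Lambda)=\Lambda$. For every $n$ and every $\Delta\in[0,\Delta_{min}]$, Robust-F-Plan satisfies
\begin{equation}\label{lip}
Reg_{n,\bs\mu}\le Ck\Delta_{max}+C_\epsilon\Phi_n\big(\max(\Delta,\Delta_n)\big).
\end{equation}
In particular $Reg_{n,\bs\mu}\le Ck\Delta_{max}+C_\epsilon(kam^\alpha)^{\frac\epsilon{1+\epsilon}}n^{\frac1{1+\epsilon}}$. Moreover
\begin{equation}\label{perarm}
\limsup_{n\to\infty}\frac{Reg_{n,\bs\mu}}{\ln n}\le C_\epsilon\,am^{(\alpha-1)_+}\sum_{i=1}^k(\Delta^i_{min})^{-1/\epsilon}.
\end{equation}

\pf See Appendix \ref{appB}.

\subsection{Heavy Tails and a Matching Lower Bound}

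Suppose that, for a known $u>0$, the observation $Y$ of arm $i$ under combination $S$ satisfies
\begin{equation}\label{moment}
\E Y=w_{i,S}\,\mu_i,\qquad \E|Y|^{1+\epsilon}\le w_{i,S}\,u.
\end{equation}
With unit weights and no filter, this is the moment condition of \citet{Bubeck2013}. It also holds if the outcome $X$ has $\E X^{1+\epsilon}\le u$ and the filter satisfies $0\le Y\le X$ and $\E(Y|X)=w_{i,S}X$, because then $\E Y^{1+\epsilon}\le\E(YX^\epsilon)\le w_{i,S}u$. This covers binomial filtering of heavy-tailed counts.

\stmt{Lemma 3} Condition (\ref{moment}) implies Assumption 2 with $a=4^{q+1}u^{1/\epsilon}$.

\medskip
The proof, in Appendix \ref{appC}, combines standard devices. We can now state the optimality result.

\stmt{Theorem 4} Define $\Delta_n$ and $\Phi_n$ by (\ref{Phi}) with $a=u^{1/\epsilon}$.
\begin{itemize}
\item[(a)] Under (\ref{moment}) and Assumption 1 with $f(\Lambda)=\Lambda$, Robust-F-Plan with the estimator and constant of Lemma 3 satisfies (\ref{lip}).
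\item[(b)] Let $m\ge1$, $k\ge200m$ and $n\ge1$ be integers. Let $b=m$ if $\alpha\ge1$ and $b=1$ otherwise, and let $\Delta_n\le\Delta\le\frac14b^{1/s}u^{1/(1+\epsilon)}$. There is a family $\cS$ of combinations of size at most $m$, with rewards
\[
r_{\bs\mu}(S)=|S|^{1/s-1}\sum_{i\in S}\mu_i,
\]
for which the following holds. For every policy, even one that knows $n$ and $\Delta$, there are independent unfiltered arms with $\E|X_i|^{1+\epsilon}\le u$ and $\Delta\le\Delta_{min}\le\Delta_{max}\le2\Delta$ such that
\[
Reg_{n,\bs\mu}\ge c_\epsilon\Phi_n(\Delta).
\]
\end{itemize}

\pf Part (a) follows from Corollary 2 and Lemma 3, since multiplying $a$ by $4^{q+1}$ increases $\Phi_n(\max(\Delta,\Delta_n))$ by at most that factor. Part (b) is proved in Appendix \ref{appD}.

\medskip
By H\"older's inequality, the rewards in (b) satisfy Assumption 1 with unit weights and $f(\Lambda)=\Lambda$. So, in the stated range and up to the additive term $k\Delta_{max}$, $\Phi_n$ is the optimal worst-case regret. Taking $\Delta=\Delta_n$ shows that the gap-free bound is also optimal.

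The coefficient of the logarithm is free of $m$ exactly when $s\ge q/2$, and the other term is free of $m$ exactly when $s=q$. For additive rewards, the optimal gap-dependent and gap-free rates are
\[
k\Big(\frac{um}{\Delta}\Big)^{1/\epsilon}\bigg(1+\frac1m\ln_+\frac{n\Delta^q}{k(um)^{1/\epsilon}}\bigg)
\qquad\text{and}\qquad k^{\frac\epsilon{1+\epsilon}}(umn)^{\frac1{1+\epsilon}}.
\]
For these rewards (\ref{old}) must be applied with $f(\Lambda)=m\Lambda$. Its coefficient of $\ln n$ is then larger than ours by a factor of order $m^2\Delta_{max}/\Delta_{min}$.

\subsection{Poisson Counts under Binomial Filtering}\label{poisson}

We return to the search problem of Section \ref{motivation}.

\stmt{Proposition 5} Let the counts be Poisson with $\mu_i\le\mu_{max}$, and let $m=\max(1,\max_S\sum_{i\in S}\gamma_{i,S})$. Take $w_{i,S}=\gamma_{i,S}$, $s=\epsilon=1$ and $a=2\mu_{max}$, and use the estimator $\min(\mu_{max},N^{-1}\sum_tY_{i,t})$. Then Robust-F-Plan satisfies
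\[
Reg_{n,\bs\mu}\le Ck\Delta_{max}+C\min\bigg\{\frac{k\mu_{max}}{\Delta_{min}}\Big(m+\ln_+\frac{n\Delta_{min}^2}{km\mu_{max}}\Big),\ \sqrt{\mu_{max}kmn}\bigg\},
\]
and $\limsup_nReg_{n,\bs\mu}/\ln n\le C\mu_{max}\sum_i1/\Delta^i_{min}$.

\pf Assumption 1 holds with $f(\Lambda)=\Lambda$. For a fixed list of plays, $\sum_tY_{i,t}$ is Poisson with mean $N\mu_i$. If $\mu_i=0$ the estimator is exact. Otherwise let $\lambda\in[0,\mu_{max}]$. By the Chernoff bound, $N^{-1}\sum_tY_{i,t}$ deviates from $\mu_i$ as far as $\lambda$ with probability at most $e^{-NI}$, where
\[
I=\lambda\ln\frac\lambda{\mu_i}-\lambda+\mu_i=\int_{\mu_i}^\lambda\frac{\lambda-t}t\,dt\ge\frac{(\lambda-\mu_i)^2}{2\mu_{max}}.
\]
The estimator lies in $[0,\mu_{max}]$, so Assumption 2 holds. Apply Corollary 2 with $\alpha=1$, noting that $\Phi_n(\Delta_n)\le\Phi_n(\Delta)$ for $0<\Delta\le\Delta_n$. $\square$

\medskip
The coefficient of $\ln n$ that \citet{Grant2017} obtain for this problem is of order $k^3(\mu_{max}^2+\mu_{max})\Delta_{max}/(\gamma_{min}\Delta_{min})^2$. That of \citet[Theorem 1]{Grant2020} is at least of order $k^2\mu_{max}\sum_i1/(\gamma_{i,min}\Delta^i_{min})$. Here $\gamma_{i,min}$ is the smallest detection probability for cell $i$, and $\gamma_{min}=\min_i\gamma_{i,min}$. Proposition 5 removes the factor $k^2/\gamma_{i,min}$ from each term of the latter.

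\section{Discussion}

The optimal regret has two parts. The first is the cost of finding a good combination, and it does not grow with $n$. The second is the cost of becoming confident in that combination. With independent arms, repeating the first effort once buys a factor of about $e^{-\kappa}$ in error probability. For additive rewards $\kappa=m$, so the logarithmic term dominates only at horizons that are exponential in $m$. An asymptotic analysis therefore misses the main cost at all shorter horizons.

Several questions remain. Robust-F-Plan stores an active subset of $\cS$ and optimises rewards over balls, whereas Robust-F-CUCB makes one call to an optimisation oracle per round. We have not shown that our rates can be attained with such an oracle. Our constants are large, and our proof uses independence between arms, which that of (\ref{old}) does not. Finally, Theorem 4 concerns the worst case over families $\cS$. Particular families can be easier, as the geometry-dependent bounds of \citet{Wagenmaker2021} and the asymptotic results of \citet{Cuvelier2021} show for Gaussian outcomes.

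\appendix

\section{Proof of Theorem 1}\label{appA}

We bound the lengths of plans and epochs, then control the errors within one stage, and finally count the plays.

\subsection{Plans}

\stmt{Lemma 6} However the active set shrinks, a plan built with precision $H\ge1$ has at most $18k_{\cB}H$ entries from any family $\cB\subseteq\cS$.

\pf It suffices to treat a finite initial part of the plan, and we may assume $k_{\cB}\ge1$. Each arm triggers (P1) at most once, because its exposure is afterwards at least its weight in every active combination. The entry appended contains that arm. So (P1) contributes at most $k_{\cB}$ entries from $\cB$.

Let $S^1,\dots,S^\tau$, with $\tau\ge1$, be the entries from $\cB$ appended by (P2). Let $N_{i,t}$ be the exposure of arm $i$ just before $S^t$ is appended, and put
\[
g_t=\sum_{i\in S^t}\frac{w_{i,S^t}}{N_{i,t}}>\frac1H,\qquad F_{i,t}=\sum_{t'=t}^\tau w_{i,S^{t'}},\qquad
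D_t=\frac1{k_{\cB}}\sum_{i:F_{i,t}>0}\ln\Big(1+\frac{F_{i,t}}{N_{i,t}}\Big),
\]
with $D_{\tau+1}=0$. All of $S^t,\dots,S^\tau$ are active when $S^t$ is chosen. As (P1) did not apply then, $w_{i,S^{t'}}\le N_{i,t}$ for $t'\ge t$, and so $D_t$ is finite. The choice of $S^t$ gives $\sum_{i:F_{i,t}>0}F_{i,t}/N_{i,t}\le\tau g_t$. By $\ln(1+x)\le\sqrt x$ and the Cauchy--Schwarz inequality, $D_t^2\le\tau g_t/k_{\cB}$.

We have $F_{i,t+1}=F_{i,t}-w_{i,S^t}$, and the exposure of arm $i$ grows by at least $w_{i,S^t}$. Hence
\[
D_t-D_{t+1}\ge\frac1{k_{\cB}}\sum_{i\in S^t}\ln\Big(1+\frac{w_{i,S^t}}{N_{i,t}}\Big)\ge\frac{g_t}{2k_{\cB}}\ge\max\Big\{\frac{D_t^2}{2\tau},\frac1{2k_{\cB}H}\Big\}.
\]
The first term of the maximum gives $1/D_{t+1}\ge1/D_t+1/(2\tau)$ for $t<\tau$. So $D_{t+1}\le2\tau/t$ for $t\le\tau$, and $D_{\lceil\tau/2\rceil+1}\le4$. Applying the second term to the remaining steps gives $\lfloor\tau/2\rfloor\le8k_{\cB}H$. The total is at most $k_{\cB}+16k_{\cB}H+1\le18k_{\cB}H$. $\square$

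\medskip
In any stage $1\le H_j\le R2^j$, so each ceiling in Algorithm 1 at most doubles its argument. Steps 1, 3 and 4 therefore play members of $\cB$ at most
\begin{equation}\label{stagecost}
(36+2+36)k_{\cB}R2^j=74k_{\cB}R2^j
\end{equation}
times. A whole stage lasts at most $75kR2^j$ rounds, and the initialisation at most $36k$ rounds. Also, every $S$ that is active at the start of a stage satisfies
\begin{equation}\label{base}
\sum_{i\in S}\frac{w_{i,S}}{b_i}\le\frac1{R2^j}\le1.
\end{equation}

\subsection{The Schedule}

\stmt{Lemma 7} The schedule is well defined and has the following properties.
\begin{itemize}
\item[(a)] For each level $j$ and each $\rho\in\{1,2,4,\dots\}$, at most five stages of level $j$ have multiplicity in $[\rho,2\rho)$. Hence the stages of level $j$ with multiplicity at most $\bar R$ have total multiplicity at most $20\bar R$.
\item[(b)] A stage of level $j$ and multiplicity $R$, and all its descendants, lie in epochs $d<j+4\kappa R$.
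\item[(c)] Epoch $d$ lasts between $k2^d$ and $300k2^d$ rounds.
\end{itemize}

\pf Since $R(d,j)\le R(d,j-1)\le2R(d,j)$, the levels run in epoch $d$ are consecutive and end at $d$. If the first has level $j\ge1$, its parent exists because level $j-1$ was run in epoch $j-1$. The root in epoch $0$ has $R2^j=1$. A root in epoch $d\ge1$ requires $d=p(d)$. Either its level is $-d$, and $R2^j\le(1+2d)2^{-d}\le2$, or level $j-1$ was excluded, and $R2^j\le2R(d,j-1)2^{j-1}<2$. So two stored plays of $P_0$ suffice.

(a) The epochs concerned satisfy $(\rho-1)\kappa\le d-j<(2\rho-1)\kappa$. Except possibly for $d=j$, they also satisfy $p(d)\ge\max\{\kappa,(d-j)/2\}\ge\rho\kappa/4$. Two such epochs differ by at least $\rho\kappa/4$, so there are at most four. The second claim follows by summing $10\rho$ over $\rho\le\bar R$.

(b) Let the stage be in epoch $d_0$. Let $p$ be the least power of two that is at least $\max(\kappa,d_0-j)$, so that $p\le2\kappa R$. Let $d_1$ be the first multiple of $p$ after $d_0$. Then $p(d_1)\ge\kappa$, $d_1-j\le2p\le2p(d_1)$ and $R(d_1,j)\ge R$. Thus epoch $d_1$ runs every level from $j$ to $d_1$. By induction, no stage in that epoch or a later one descends from the given stage. Finally, $d_1\le j+4\kappa R$.

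(c) Step 2 at level $d$ lasts $k2^d$ rounds, and $\sum_{j\le d}75k(1+d-j)2^j=300k2^d$. $\square$

\subsection{Errors within a Stage}

The next lemma bounds the error of a combination by an average in which no arm has weight above $1/\kappa$.

\stmt{Lemma 8} Fix $S$ and numbers $b_i>0$ for $i\in S$, and let $g=\sum_{i\in S}w_{i,S}/b_i$. There are $\pi_i\in[0,1/\kappa]$ with $\sum_{i\in S}\pi_i\le1$, depending only on $S$ and the $b_i$, such that whenever $|x_i|^q\le aZ_i/b_i$ for all $i\in S$,
\[
\|\bs x\|_S^q\le2am^\alpha g\sum_{i\in S}\pi_iZ_i .
\]

\pf Put $\beta=s/q$, $\xi_i=w_{i,S}/(b_ig)$ and $\omega_i=w_{i,S}/m$. Then $\sum\xi_i=1$, $\sum\omega_i\le1$, $\alpha=(1-\beta)/\beta$, and
\[
\|\bs x\|_S^q\le am^\alpha g\,W^{1/\beta},\qquad\text{where } W=\sum_{i\in S}\xi_i^\beta\omega_i^{1-\beta}Z_i^\beta .
\]
If $\beta=1$, then $\kappa=1$ and we take $\pi_i=\xi_i$.

If $\beta\le1/2$, then $\kappa=m$ and we take $\pi_i=\omega_i$. H\"older's inequality gives $W=\sum(\omega_iZ_i)^\beta\xi_i^\beta\omega_i^{1-2\beta}\le(\sum\pi_iZ_i)^\beta$.

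If $1/2<\beta<1$, then $0<\alpha<1$ and $\kappa=m^\alpha$. Take $\pi_i=\min(\xi_i,1/\kappa)$, so that $(\xi_i/\pi_i)^{1/\alpha}=\max(1,m\xi_i^{1/\alpha})\le1+m\xi_i$. H\"older's inequality gives
\[
W\le\Big(\sum\pi_iZ_i\Big)^\beta\Big(\sum\omega_i(\xi_i/\pi_i)^{1/\alpha}\Big)^{1-\beta}\le2^{1-\beta}\Big(\sum\pi_iZ_i\Big)^\beta,
\]
and $2^{(1-\beta)/\beta}\le2$. $\square$

\medskip
From now on fix $x>0$, a family $\cB$ of combinations with gap at least $x$, and an optimal combination $S^*$. Let $J$ be the least integer with $\eta_J<f^{-1}(x/4)/2$, and let $\phi=f(2\eta_J)$. Then
\begin{equation}\label{J}
32h(x)<2^J\le64h(x),\qquad\text{and}\qquad\Delta_S>4\phi\ \text{ for all }S\in\cB.
\end{equation}
For a stage of level $j$ and multiplicity $R$, put
\[
y=R2^{(j-J)_+}\ge1,\qquad\zeta=\eta_{\min(j,J)},\qquad\text{so that}\qquad\zeta^q=\frac{32am^\alpha y}{R2^j}.
\]
Call the stage \emph{faulty} if either of the following occurs.
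\begin{itemize}
\item $S^*$ is active at its start, and $\|\hat{\bs\mu}-\bs\mu\|_{S^*}>\zeta$ at some time after Step 1.
\item $\|\tilde{\bs\mu}-\bs\mu\|_{\hat S}>\zeta$ in Step 3.
\end{itemize}
If $j\ge J$, call a round of Step 2 or 4 \emph{inaccurate} if it plays an active combination $S$ for which $\|\hat{\bs\mu}-\bs\mu\|_S>\eta_J$ at the start of the round. Let $V$ be the number of inaccurate rounds in the stage.

\stmt{Lemma 9} A stage is faulty with probability at most $2e^{-5\kappa y}$. If $j\ge J$, then $\E V\le k2^Je^{-y}$.

\pf Condition on the input state, which fixes the $b_i$. The observations used in the stage are independent of those that produced this state. This is also true of a root, whose input is deterministic. If block $l\ge0$ of arm $i$ closes with estimate $\hat\mu_{i,l}$, put
\[
Z_{i,l}=2^lb_i|\hat\mu_{i,l}-\mu_i|^q/a.
\]
Put $Z_{i,l}=0$ if the block never closes.

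The observations in a block influence nothing until it closes. We may therefore draw them at that moment, when the list of plays in the block is already fixed. Blocks that close together are drawn one after another. The exposure of block $l$ is at least $2^lb_i$. So by Assumption 2, conditionally on everything drawn earlier,
\begin{equation}\label{tail}
\Prob(Z_{i,l}>z)\le2e^{-z}.
\end{equation}
The conditional mean of $e^{Z_{i,l}/2}$ is thus at most $\sqrt8$. By Jensen's inequality and successive conditioning, any fixed numbers $t_{i,l}\in[0,1]$ satisfy
\begin{equation}\label{mgf}
\E\exp\Big(\frac12\sum_{i,l}t_{i,l}Z_{i,l}\Big)\le8^{\frac12\sum_{i,l}t_{i,l}}.
\end{equation}

Suppose that $S^*$ is active at the start, and let $Z_i=\sum_l2^{-l}Z_{i,l}$. At all times $|\hat\mu_i-\mu_i|^q\le aZ_i/b_i$ for $i\in S^*$. By Lemma 8 and (\ref{base}), the first kind of fault implies $\sum\pi_iZ_i>16y$. Take $t_{i,l}=\kappa\pi_i2^{-l}$ in (\ref{mgf}). By Markov's inequality this event has probability at most $8^\kappa e^{-8\kappa y}\le e^{-5\kappa y}$.

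The exposures in Step 3 satisfy (\ref{base}) for $S=\hat S$. The same argument, conditional on $\hat S$ and with one block per arm, bounds the probability of the second kind of fault by $e^{-5\kappa y}$.

Now let $j\ge J$. Consider an inaccurate round that plays $S$, and let $l=l(i)$ be the block that supplies the current estimate of arm $i$. H\"older's inequality gives $\|\bs x\|_S^q\le m^\alpha\sum_iw_{i,S}|x_i|^q$, and so
\[
\sum_{i\in S}\frac{w_{i,S}Z_{i,l}}{2^lb_i}>32\cdot2^{-J}.
\]
By (\ref{base}), $y\sum_{i\in S}w_{i,S}/b_i\le2^{-J}$. Subtracting gives
\begin{equation}\label{charge}
\sum_{i\in S}\frac{w_{i,S}}{2^lb_i}(Z_{i,l}-2^ly)_+>31\cdot2^{-J}.
\end{equation}
Block $l$ supplies the estimate only while block $l+1$ is open, and $w_{i,S}\le b_i$ for active $S$ by (\ref{base}). So the weights of arm $i$ over the inaccurate rounds of that period sum to at most $2^{l+1}b_i+b_i\le3\cdot2^lb_i$. Summing (\ref{charge}) over inaccurate rounds and using (\ref{tail}),
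\[
\E V\le\frac3{31}2^J\sum_{i,l}\E(Z_{i,l}-2^ly)_+\le\frac3{31}k2^J\sum_{l\ge0}2e^{-2^ly}\le k2^Je^{-y}.\qquad\square
\]

Call a stage \emph{sound} if neither it nor any of its ancestors is faulty.

\stmt{Lemma 10} Let $Q$ be the number of plays of members of $\cB$ in Steps 2--4 of a stage of level $j\ge J$. Then
\[
\E\big(Q\,\mathbb I\{\text{the stage is sound}\}\big)\le76kR2^Je^{-y}.
\]

\pf We use two facts about a stage of level $j$ and an estimate $\bs x$.
\begin{itemize}
\item[(i)] If $\|\bs x-\bs\mu\|_S\le\eta_j$, then $L(S;\bs x)\le r_{\bs\mu}(S)\le U(S;\bs x)$.
\item[(ii)] If $j\ge J$ and $\|\bs x-\bs\mu\|_S\le\eta_J$, then $L(S;\bs x)$ and $U(S;\bs x)$ are within $\phi$ of $r_{\bs\mu}(S)$.
\end{itemize}
The first holds by definition. The second follows from the triangle inequality and Assumption 1.

We claim that throughout a sound stage of any level,
\begin{equation}\label{inv}
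r_{\bs\mu}(S^\circ)\ge\theta-\phi,\qquad\text{and}\qquad S^*\in\cA\ \text{ or }\ \theta\ge\opt-\phi.
\end{equation}
Follow the line of ancestors from the root, where (\ref{inv}) holds initially. Along this line the levels increase and $\theta$ never decreases. At levels below $J$, fact (i) gives $\theta\le r_{\bs\mu}(S^\circ)\le\opt\le U(S^*;\hat{\bs\mu})$, so $S^*$ is not pruned. At the other levels, fact (ii) shows that an update in Step 3 preserves the first part of (\ref{inv}). It also shows that $S^*$ is pruned only when $\theta>U(S^*;\hat{\bs\mu})\ge\opt-\phi$. This proves the claim.

Now take a sound stage with $j\ge J$, and a round of Step 2 that is not inaccurate. If $\cA$ is empty, (\ref{inv}) gives $\Delta_{S^\circ}\le2\phi$. Otherwise the combination $S$ played has $U(S;\hat{\bs\mu})\ge\theta$, and also $U(S;\hat{\bs\mu})\ge U(S^*;\hat{\bs\mu})$ if $S^*$ is active. By (\ref{inv}) and (ii), $U(S;\hat{\bs\mu})\ge\opt-\phi$, and hence $\Delta_S\le2\phi$.

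Suppose that the round chosen in Step 3 is not inaccurate. Then $\Delta_{\hat S}\le2\phi$, and by (ii) we have $\theta\ge\opt-3\phi$ after Step 3. A round of Step 4 that is not inaccurate therefore plays some $S$ with
\[
r_{\bs\mu}(S)\ge U(S;\hat{\bs\mu})-\phi\ge\theta-\phi\ge\opt-4\phi.
\]
By (\ref{J}), in this case $Q\le V$.

The chosen round is inaccurate with probability at most $\E V/(kH_j)\le2^{J-j}e^{-y}$, and always $Q\le75kR2^j$. With Lemma 9 this proves the bound. $\square$

\subsection{Counting the Plays}

The bounds (\ref{count}) and (\ref{countB}) are trivial if $n\le k$. Otherwise let $d_n=\lceil\log_2(n/k)\rceil$. By Lemma 7(c), the first $n$ rounds lie in the initialisation and epochs $0,\dots,d_n$. The initialisation contributes at most $36k$ plays. We split the remaining plays of members of $\cB$ into three groups. The stages, their multiplicities and their parents are deterministic, and we only add expectations, so the sharing of stored observations between roots has no effect.

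\medskip\noindent\emph{Stages of level $j\le J$.} Their multiplicities are at most $1+(J-j)+(d_n-J)_+/\kappa$. By Lemma 7(a) and (\ref{J}), the sum of $R2^j$ over these stages is at most
\[
20\sum_{j\le J}2^j\Big(1+J-j+\frac{(d_n-J)_+}\kappa\Big)\le C2^J\Big(1+\frac{(d_n-J)_+}\kappa\Big)\le C\ell_n(x).
\]
So they last at most $Ck\ell_n(x)$ rounds.

For (\ref{countB}) we count more carefully. By (\ref{stagecost}), Steps 1, 3 and 4 contribute at most $Ck_{\cB}\ell_n(x)$. All multiplicities are at most $1+2d_n$. Thus, with $M=1+\log_2(1+2d_n)$, each level is run at most $5M$ times and at most $M$ negative levels occur. Step 2 therefore contributes at most
\[
5Mk(M+2^{J+1})\le Ck(1+h(x))(\ln\ln(n+16))^2.
\]

\medskip\noindent\emph{Sound stages of level $j>J$.} A root makes no plays in Step 1. Any other such stage repeats, in Step 1, plays made in Step 4 of its parent, which is sound and has level at least $J$. By Lemma 7(b), the children of a stage of multiplicity $R$ have multiplicity at most $4R$. Each replays the plan at most as many times as its multiplicity. By Lemma 7(a), they replay it at most $80R$ times in all.

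This group is therefore at most the sum of $81RQ$ over sound stages of level at least $J$. By Lemmas 10 and 7(a), its expectation is at most
\[
Ck2^J\sum_{j\ge J}\ \sum_{\rho=1,2,4,\dots}\rho^2\exp(-\rho2^{j-J})\le Ck2^J.
\]

\medskip\noindent\emph{Stages that are not sound.} Each is faulty or descends from a faulty stage. By Lemma 7(b) and (c), a stage of level $j$ and multiplicity $R$ and its descendants last at most $600k2^{j+4\kappa R}\le600k2^je^{3\kappa y}$ rounds. By Lemmas 9 and 7(a), the expectation of this group is at most
\[
Ck\sum_{j\in\mathbb Z}2^j\sum_{\rho=1,2,4,\dots}\exp\big(-2\rho2^{(j-J)_+}\big)\le Ck2^J.
\]

Since $2^J\le64h(x)\le64\ell_n(x)$, adding the groups proves (\ref{count}) and (\ref{countB}).

Finally let $G(x)=\E T_{\{S:\Delta_S\ge x\}}(n)$. This function is constant on $(0,\Delta_{min}]$, and
\begin{equation}\label{layer}
Reg_{n,\bs\mu}=\int_0^{\Delta_{max}}G(x)\,dx.
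\end{equation}
So (\ref{count}) gives (\ref{main}). $\square$

\section{Proof of Corollary 2}\label{appB}

Here $h(x)=8^qam^\alpha/x^q$, so (\ref{count}) gives $G(x)\le Ck+C8^q\Phi_n(x)/x$. Let $\Delta'=\max(\Delta,\Delta_n)$ and split (\ref{layer}) at $\Delta'$.

If $\Delta'=\Delta_n$, the lower part is at most $n\Delta_n=\Phi_n(\Delta_n)$. Otherwise $\Delta'\le\Delta_{min}$, and the lower part equals $\Delta'G(\Delta')\le Ck\Delta_{max}+C_\epsilon\Phi_n(\Delta')$. For the upper part, $\Phi_n(t\Delta')\le t^{1-q}(1+q\ln t)\Phi_n(\Delta')$ when $t\ge1$. As $q\ge2$,
\[
\int_{\Delta'}^\infty\frac{\Phi_n(x)}x\,dx\le\Big(\frac1{q-1}+\frac q{(q-1)^2}\Big)\Phi_n(\Delta')\le3\Phi_n(\Delta').
\]
This proves (\ref{lip}), and $\Delta=0$ gives the gap-free bound.

For (\ref{perarm}), apply (\ref{countB}) to the finitely many nonempty families $\cB_l=\{S:2^l\le\Delta_S<2^{l+1}\}$, $l\in\mathbb Z$. The limit superior is at most $C_\epsilon am^{(\alpha-1)_+}\sum_lk_{\cB_l}2^{-l/\epsilon}$. Arm $i$ is counted in $k_{\cB_l}$ only if $2^{l+1}>\Delta^i_{min}$. Summing the geometric series for each arm completes the proof. $\square$

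\section{Proof of Lemma 3}\label{appC}

We use an influence function as in \citet{Catoni2012}, and intersect confidence intervals as in \citet{Devroye2016} so that one estimator serves all confidence levels.

Let $\psi(x)=\max(-1,\min(x,1))$. Checking the cases $|x|\le1$, $x>1$ and $x<-1$ gives $e^{\psi(x)}\le1+x+|x|^{1+\epsilon}$. Take a fixed list in which arm $i$ has exposure $N$ and observations $Y_t$. For each integer $z\ge1$ let
\[
\lambda_z=\Big(\frac z{uN}\Big)^{\frac1{1+\epsilon}},\qquad M_z=\frac1{\lambda_zN}\sum_t\psi(\lambda_zY_t),\qquad
\rho_z=\frac{2z}{\lambda_zN}=2u^{\frac1{1+\epsilon}}\Big(\frac zN\Big)^{1/q}.
\]
By independence and (\ref{moment}), $\E\exp(\pm\lambda_zNM_z)\le\exp(\pm\lambda_zN\mu_i+z)$. So $\mu_i$ lies outside $I_z=[M_z-\rho_z,M_z+\rho_z]$ with probability at most $2e^{-z}$. Let $z^*$ be the least positive integer for which $\bigcap_{z\ge z^*}I_z$ is nonempty, and let $\hat\mu_i$ be the midpoint of this intersection. Put $\hat\mu_i=0$ if there is no such integer.

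The required bound is trivial for $z<\ln2$. For real $z\ge\ln2$, let $z_0=\lceil z\rceil+1\le4z$. Outside an event of probability at most $\sum_{z'\ge z_0}2e^{-z'}\le2e^{-z}$, the mean $\mu_i$ lies in every $I_{z'}$ with $z'\ge z_0$. In that case $z^*\le z_0$, and both $\hat\mu_i$ and $\mu_i$ lie in $I_{z_0}$. Hence
\[
|\hat\mu_i-\mu_i|\le2\rho_{z_0}\le\big(4^{q+1}u^{1/\epsilon}z/N\big)^{1/q}.\qquad\square
\]

\section{Proof of Theorem 4(b)}\label{appD}

Let $a=u^{1/\epsilon}$ and $h_0=am^\alpha/\Delta^q$. The condition $\Delta\ge\Delta_n$ says that $n\ge kh_0$, and
\[
\Phi_n(\Delta)=\Delta kh_0+\frac{\Delta kh_0}\kappa\ln\frac n{kh_0}.
\]
We give one family $\cS$ for each term. The family for the larger term proves the theorem.

For $0<x\le a^{1/q}$, let $\nu(x)$ put mass $x^q/a$ on the point $ax^{1-q}$ and the rest on $0$. This law has mean $x$, and its moment of order $1+\epsilon$ is $u$. Such laws were used by \citet{Bubeck2013}. The upper limit on $\Delta$ ensures $x^q/a\le1/4$ for every $x$ used below.

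\medskip\noindent\emph{The first term.} Let $t=\lceil m/2\rceil$. Let $\cS$ be a maximal family of sets of $m$ arms in which any two members share fewer than $t$ arms. By maximality, every set of $m$ arms shares at least $t$ arms with some member. The Gilbert--Varshamov count gives
\[
|\cS|\ge\frac{\binom km}{\binom mt\binom{k-t}{m-t}}=\frac{\binom kt}{\binom mt^2}\ge\Big(\frac k{16t}\Big)^t.
\]
Let $x=2\Delta m^{-1/s}$ and $\gamma=x^q/a$, so that $\gamma m=2^q/h_0$. In the instance indexed by $V\in\cS$, the arms of $V$ have law $\nu(x)$ and all others equal $0$. Then $V$ is optimal and all other gaps lie in $[\Delta,2\Delta]$.

Generate the observations as follows. In each round toss $m$ independent coins with probability $\gamma$ of heads, and assign them to the arms played in increasing order. An arm shows $x/\gamma$ if it belongs to $V$ and its coin is heads, and shows $0$ otherwise. Let $K=\lfloor k/200\rfloor\ge t$ and $n_0=\lceil K/(2\gamma m)\rceil\le n$. By Markov's inequality, with probability at least $1/2$ the first $n_0-1$ rounds contain at most $K$ heads.

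Fix such coin tosses and the internal randomness of the policy. For each of these heads, record $1$ if it reveals an arm of $V$ for the first time, and $0$ otherwise. By induction, each initial part of this record determines the plays and observations up to that point, and the full record determines the plays in rounds $1,\dots,n_0$. Once $t$ ones have appeared, $t$ distinct arms of $V$ are known. These determine $V$, and so the rest of the record. As $V$ ranges over $\cS$, the number of different records is therefore at most
\[
\sum_{i=0}^t\binom Ki\le\Big(\frac{eK}t\Big)^t\le\Big(\frac{16e}{200}\Big)^t|\cS|\le\frac{|\cS|}4 .
\]
So in each of the first $n_0$ rounds, the policy plays $V$ for at most a quarter of the $V\in\cS$. Averaged over $V$, the regret is at least $\frac12\cdot\frac34n_0\Delta$. As $K\ge k/400$, this is at least $c_\epsilon\Delta kh_0$.

\medskip\noindent\emph{The second term.} Let $\cS$ consist of $M=\lfloor k/b\rfloor$ disjoint sets of $b$ arms, and let $x=\Delta b^{-1/s}$. In instance $1$, the arms of the first set have law $\nu(x)$ and all others equal $0$. Instance $i\ge2$ differs only in that the arms of the $i$th set have law $\nu(2x)$. All positive gaps equal $\Delta$ or $2\Delta$.

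Let $\mathcal R$ be the largest regret of the policy over these instances, and let $T_i$ count the plays of the $i$th set. Some $i\ge2$ has $\E_1T_i\le\mathcal R/(\Delta(M-1))$. Put $\gamma=(2x)^q/a$. By the chain rule for relative entropy, the laws of the history satisfy
\[
\mathrm{KL}(\Prob_1,\Prob_i)=-b\ln(1-\gamma)\,\E_1T_i\le\frac{\mathcal R}{\Delta D},\qquad\text{where }D=\frac{M-1}{2b\gamma}.
\]
The Bretagnolle--Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for all probability measures $P,P'$ and events $A$ \citep[Theorem 14.2]{Lattimore2020}. With $A=\{T_i>n/2\}$ it gives
\[
2\mathcal R\ge\frac{n\Delta}4\exp\Big(-\frac{\mathcal R}{\Delta D}\Big).
\]
So $z=\mathcal R/(\Delta D)$ satisfies $e^{2z}\ge1+ze^z\ge1+n/(8D)$, and
\[
\mathcal R\ge\frac{\Delta D}2\ln\Big(1+\frac n{8D}\Big)\ge\frac{\Delta D}{16}\ln\Big(1+\frac nD\Big).
\]
Finally, $k/(2b)\le M-1\le k/b$ and $b^{\alpha-1}=m^\alpha/\kappa$. Hence $2^{-q-2}kh_0/\kappa\le D\le kh_0$, which gives
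\[
\mathcal R\ge c_\epsilon\frac{\Delta kh_0}\kappa\ln\frac n{kh_0}.\qquad\square
\]

\end{document}
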